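\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm,hyperref}


\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}

\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Event}{\mathcal{E}}
\newcommand{\Id}{{\rm Id}}
\newcommand{\cost}{{\rm cost}}

\title{On the norm of a masked jointly exchangeable matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For every $n\times n$ matrix $B$ with zero diagonal and entries in $[-1,1]$, we determine by what factor entrywise multiplication by $B$ can increase the expected norm of a jointly exchangeable matrix with zero diagonal. Up to universal multiplicative and additive constants, the answer is obtained by permuting $B$ at random, averaging its $\lceil\ln n\rceil\times\lceil\ln n\rceil$ top right corner over an event of probability at least $n^{-2}$, and maximizing the Schur multiplier norm of the average. The factor is of order $\sqrt{\ln n/\ln\ln n}$ for the worst $B$, and of order $(\ln n)^{1/4}$ for most sign patterns. For $B$ with entries in $[0,1]$ we also prove a reverse inequality, which extends a theorem of Tikhomirov and Youssef from the corner to an arbitrary pattern.
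\end{abstract}

\section{Introduction}

Let $M$ be a real $n\times n$ matrix. For a permutation $\sigma$ of $[n]=\{1,\dots,n\}$, put
$$\sigma(M):=(M_{\sigma(i)\sigma(j)})_{i,j=1}^n.$$
A random matrix is called \textit{jointly exchangeable} if its law is invariant under all these maps; see \cite[Chapter~7]{Kal}. From now on, $\sigma$ is a uniform random permutation independent of the matrices under consideration. By a \textit{mask} we mean a non-random real $n\times n$ matrix $B$ with zero diagonal. We write $B\circ M:=(B_{ij}M_{ij})$ and $\|B\|_{\max}:=\max_{i,j}|B_{ij}|$.

Tikhomirov and Youssef \cite{TY} proved that the spectral norm of a jointly exchangeable matrix with zero diagonal is controlled by the norm of its $\lfloor n/2\rfloor\times\lfloor n/2\rfloor$ top right corner, and used this to remove the symmetry from adjacency matrices of random graphs. Since a submatrix cannot have a larger norm than the whole matrix, $\E\|B\circ M\|$ is comparable to $\E\|M\|$ when $B$ is the indicator of the corner. In this note, we ask {\it which other masks can take the place of the corner}.

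For a general mask, the difficult direction is the one that is trivial for the corner: erasing entries may increase the norm. Denote by $K(B)$ the smallest number such that
$$\E\|B\circ M\|\leq K(B)\,\E\|M\|$$
for all jointly exchangeable $M$ with zero diagonal. If $M$ were an arbitrary matrix, the best constant would be the \textit{Schur multiplier norm}
$$\|B\|_{\rm m}:=\max\{\|B\circ A\|:\,\|A\|\leq 1\},$$
which can be of order $\sqrt n$ for a matrix of zeros and ones; see \cite{Ben}. It turns out that $K(B)$ is also governed by a multiplier norm, taken of a very small corner of the {\it mask}. Let $T$ be the $\lceil\ln n\rceil\times\lceil\ln n\rceil$ top right corner of $\sigma(B)$, and set
$$\gamma(B):=\max\big\{\|\E(T\,|\,\Event)\|_{\rm m}:\;\Prob(\Event)\geq n^{-2}\big\},$$
where $\Event$ ranges over events determined by $\sigma$. Our main result is the following.

\begin{theorem}\label{th: main}
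There are universal constants $c,C>0$ such that for every $n\geq 8$ and every $n\times n$ mask $B$,
$$c\,\gamma(B)\leq K(B)+\|B\|_{\max}\leq C\gamma(B).$$
Moreover, every jointly exchangeable $n\times n$ matrix $M$ with zero diagonal satisfies
$$\Prob\big\{\|B\circ M\|>C\gamma(B)\|M\|\big\}\leq n^{-2}.$$
\end{theorem}

The conditional average cannot be replaced by a typical realization of $T$, nor by its worst realization; examples are given in Section~4. The theorem lets us find the order of $K(B)$ for the worst mask and for a random one.

\begin{cor}\label{cor: masks}
There are universal constants $c,C>0$ such that the following holds for $n\geq C$.
\begin{enumerate}
\item Every mask with $\|B\|_{\max}\leq1$ satisfies $K(B)\leq C\sqrt{\ln n/\ln\ln n}$, and some mask of zeros and ones satisfies $K(B)\geq c\sqrt{\ln n/\ln\ln n}$.
\item Among masks with off-diagonal entries $\pm1$, the proportion satisfying
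$$c(\ln n)^{1/4}\leq K(B)\leq C(\ln n)^{1/4}$$
tends to one as $n\to\infty$.
\end{enumerate}
\end{cor}

Let us compare these statements with earlier work. The only mask for which we have seen the question raised is the triangular one, in the paper of Oswald and Zhou \cite{OZ} on random reordering of linear systems. The order $(\ln n)^{1/4}$ is familiar from Seginer's theorem \cite{Seg}, where independent signs are put on a matrix fixed in advance. In Corollary~\ref{cor: masks}, one sign pattern serves all exchangeable laws, including those chosen after seeing it. Concentration inequalities for permutation statistics and exchangeable arrays appear in \cite{ZXDH,CB}. General matrix inequalities \cite{Tropp,MW} apply to our problem once the permutation is replaced by independent variables. In particular, the upper bound in the first part of the corollary can also be derived from the matrix Chernoff inequality. These inequalities carry logarithmic factors, however, and so do not decide when $K(B)$ is bounded.

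Closest in spirit to Theorem~\ref{th: main} is the conjecture of Lata{\l}a and \'Swi\k{a}tkowski \cite{LS}, which describes the norm of a matrix with independent entries through its rows, its columns and moments of logarithmic order of its bilinear forms; see \cite{Two} for recent two-sided estimates in that setting. In our model, neither the rows nor the columns are independent, even after the permutation has been replaced.

The inequality in the other direction requires no structure of the mask.

\begin{theorem}\label{th: reverse}
Let $B$ be a mask with entries in $[0,1]$ whose off-diagonal entries have average $p>0$. Let $M$ be a random $n\times n$ matrix with zero diagonal, and let $\Event$ be an event with $\Prob(\Event\,|\,M)\geq1-p/16$ almost surely. Then
$$\Prob\{\|M\|\geq\tau\}\leq\frac{16}{p}\,\Prob\big(\{\|B\circ\sigma(M)\|\geq p\tau/2\}\cap\Event\big),\qquad\tau>0.$$
\end{theorem}

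For the indicator of the corner, this recovers \cite[Theorem~1.1]{TY}. Together, the two theorems answer our question: a family of masks of zeros and ones, with densities bounded away from zero, preserves the expected norms of jointly exchangeable matrices with zero diagonal up to constant factors if and only if $\gamma$ is bounded on the family. As in \cite{TY}, there is a consequence for the second singular value $s_2$.

\begin{cor}\label{cor: s2}
Let $n\geq8$, and let $B$ and $p$ be as in Theorem~\ref{th: reverse}. Let $A$ be jointly exchangeable, with nonnegative entries, zero diagonal, and all row and column sums equal to $d$. Then, for a universal constant $C$,
$$\frac p2\,\E s_2(A)\leq\E\Big\|B\circ A-\frac dn B\Big\|\leq C\gamma(B)\,\E s_2(A).$$
\end{cor}

Section~2 contains the notation and four auxiliary lemmas. Theorem~\ref{th: main} is proved in Section~3, Corollary~\ref{cor: masks} in Section~4, and the last two statements in Section~5.

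\section{Preliminaries}

We denote the Euclidean norm by $\|\cdot\|_2$ and the vector of ones by ${\bf 1}$. Positive universal constants are denoted by $C,c$ and may change from line to line. The submatrix of $X$ with row set $I$ and column set $J$ is $X_{I,J}$. For a random scalar, vector or matrix $X$, we write $\|X\|_{L_q}$ for the $L_q$-norm of its absolute value, Euclidean norm or spectral norm, respectively.

Most of the work is done in a model with independent labels. Fix a finite probability space $\Omega$ and a function $W:\Omega^2\to[-1,1]$. Given a non-random rectangular matrix $M$, attach a label $x_i$ to each row and a label $y_j$ to each column, all drawn independently from $\Omega$, and put
$$W[M]:=\big(W(x_i,y_j)M_{ij}\big)_{i,j}.$$
We regard the sets of row and column indices as disjoint, and denote their union by $V$. If $\|M\|\leq1$, then all rows and columns of $M$ and of $W[M]$ have length at most one. For $q\in\N$, define
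$$\Gamma_q:=1+\max\big\{\|W[A]\|_{L_q}:\;A\mbox{ is }q\times q,\ \|A\|\leq1\big\}.$$
This sequence is non-decreasing.

\begin{lemma}\label{l: doubling}
If $\|M\|\leq1$ and $q\in\N$, then $\|W[M]\|_{L_{2q}}\leq C(1+\|W[M]\|_{L_q})$. Consequently, $\Gamma_{2q}\leq C\Gamma_q$.
\end{lemma}
\begin{proof}
Let $S$ be a finite sum of independent random vectors in the unit ball of a normed space. Let $S'$ be an independent copy, and put $\xi:=\|S-S'\|$. The Hoffmann-J{\o}rgensen inequality \cite[Proposition~6.7]{LT} gives $\Prob\{\xi>2t+2\}\leq4\Prob\{\xi>t\}^2$ for $t>0$. Bounding one factor by $t^{-q}\E\xi^q$ and integrating, we get $\E((\xi-2)_+/2)^{2q}\leq8(\E\xi^q)^2$. Hence
$$\|S\|_{L_{2q}}\leq\|\E S\|+\|\xi\|_{L_{2q}}\leq2+13\|S\|_{L_q}.$$
Apply this first to the rows of $W[M]$, with the column labels fixed. Then apply it to the columns, viewed as independent random elements of the $L_q$-space of matrix-valued functions of the row labels. This proves the first assertion. For the second, split a $2q\times2q$ matrix into four blocks.
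\end{proof}

Let $\psi$ be a function on $\Omega^V$ with values in a Euclidean space, and let $\E_i$ denote averaging over the $i$-th label. The Hoeffding decomposition of $\psi$ is the orthogonal sum
$$\psi=\sum_{S\subset V}\psi^{S},\qquad\psi^S:=\prod_{i\in S}(\Id-\E_i)\prod_{i\notin S}\E_i\,\psi.$$
We say that $\psi$ has degree at most $k$ if $\psi^S=0$ for $|S|>k$. The square function $\Delta\psi:=(\sum_S\|\psi^S\|_2^2)^{1/2}$ has the same $L_2$-norm as $\psi$. The next estimate goes back to Bourgain \cite{Bou}; the proof follows \cite[Section~10.4]{OD}.

\begin{lemma}\label{l: square}
If $\psi$ has degree at most $k$, then $\|\Delta\psi\|_{L_4}\leq4^k\|\psi\|_{L_4}$.
\end{lemma}
\begin{proof}
For $a\in\R$, a bounded centered variable $\xi$ and $\rho=\pm1/4$,
$$\E(a+\xi)^4-\E(a+\rho\xi)^4=\E\,\xi^2\big(6(1-\rho^2)a^2+4(1-\rho^3)a\xi+(1-\rho^4)\xi^2\big)\geq0,$$
since the quadratic form is positive definite. Thus, for any signs $\varepsilon_i$, the operator $U_\varepsilon:=\prod_i(\E_i+\frac{\varepsilon_i}4(\Id-\E_i))$ is a contraction on scalar $L_4$. Pairing with a standard Gaussian vector extends this to vector-valued functions. For independent uniform signs, $\E_\varepsilon\|U_\varepsilon\psi\|_2^2=\sum_S16^{-|S|}\|\psi^S\|_2^2$, and Jensen's inequality finishes the proof.
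\end{proof}

The following is a variant of Rudelson's lemma \cite{Rud}. Here and in Lemma~\ref{l: local}, we estimate trace moments by letting the random matrix act on functions of low degree. This device is developed systematically in \cite{BKNPW}.

\begin{lemma}\label{l: signs}
Let $X$ be a non-random matrix with at most $e^k$ rows, where $k\in\N$. Assume that every submatrix with at most $k$ rows has norm at most $\kappa$. If $D$ is a diagonal matrix of independent uniform signs, then $\E\|X^tDX\|\leq4\kappa\|X\|$.
\end{lemma}
\begin{proof}
Write $Y:=X^tDX=\sum_i\varepsilon_iz_iz_i^t$, where $z_i^t$ are the rows of $X$. Expand vector-valued functions of the signs as $\psi=\sum_S\psi_S\prod_{i\in S}\varepsilon_i$. Multiplication by $Y$ equals $R+R^*$, where $(R\psi)_S:=\sum_{i\in S}z_iz_i^t\psi_{S\setminus\{i\}}$. If $\varphi$ has degree at most $k$, then
$$|\E\langle\varphi,R\psi\rangle|\leq\Big(\sum_S\sum_{i\in S}\langle\varphi_S,z_i\rangle^2\Big)^{1/2}\Big(\sum_S\sum_{i}\langle\psi_S,z_i\rangle^2\Big)^{1/2}\leq\kappa\|X\|\|\varphi\|_{L_2}\|\psi\|_{L_2}.$$
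So the compression of $R+R^*$ to functions of degree at most $k$ has norm at most $2\kappa\|X\|$, and $\|Y^kv\|_{L_2}\leq(2\kappa\|X\|)^k$ for every fixed unit vector $v$. Summing the squares over an orthonormal basis of the span of the $z_i$, we obtain $\E\|Y\|^{2k}\leq e^k(2\kappa\|X\|)^{2k}$.
\end{proof}

We also need the theorem of Marcus, Spielman and Srivastava. The form below follows from \cite[Corollary~1.5]{MSS} by adding short vectors to make the sum equal to $L\,\Id$.

\begin{lemma}\label{l: MSS}
Let $r\in\N$ and $L>0$. Let $(z_i)$ be a finite family of vectors with $\|\sum_iz_iz_i^t\|\leq L$ and $\|z_i\|_2^2\leq L/r$ for all $i$. Then the family can be partitioned into $r$ classes so that the sum of $z_iz_i^t$ over each class has norm at most $4L/r$.
\end{lemma}

\section{Proof of Theorem~\ref{th: main}}

The core of the proof is that matrices of size $e^q$ behave no worse than matrices of size $q$.

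\begin{prop}\label{p: reduction}
Let $q\in\N$, and let $M$ have at most $e^q$ rows, at most $e^q$ columns and norm at most one. Then $\|W[M]\|_{L_q}\leq C\Gamma_q$.
\end{prop}

We prove this in three steps. First we reduce the size to $\exp(C\ln^2q)$. Then we bound simultaneously all submatrices that have a short description. Finally, we show that after half of the labels are revealed, a submatrix with a short description captures the norm.

\begin{lemma}\label{l: local}
Let $q\geq2$ and let $M$ be as in Proposition~\ref{p: reduction}. Then $M$ has a submatrix $M'$ with at most $N:=(q^2+1)^{\lceil\ln q\rceil}$ rows and at most $N$ columns such that
$$\|W[M]\|_{L_q}\leq C(1+\|W[M']\|_{L_q}).$$
\end{lemma}
\begin{proof}
Put $X:=W[M]$ and $Z:=\max_{|I|,|J|\leq q}\|X_{I,J}\|$. We claim that every vector-valued function $\psi$ of degree at most $q$ satisfies
\begin{equation}\label{eq: one step}
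\|X\psi\|_{L_2}\leq3\|\psi\|_{L_2}+\sqrt2\,\|Z\Delta\psi\|_{L_2}.
\end{equation}
Take a test function $\varphi$ with coordinates indexed by the rows. For $S\subset V$, put
$$\varphi_{i,S}:=\varphi_i^{S\setminus\{i\}}+\varphi_i^{S\cup\{i\}},\qquad\psi_{j,S}:=\psi_j^{S\setminus\{j\}}+\psi_j^{S\cup\{j\}}.$$
The expectation $\E(\varphi_i^{S_1}X_{ij}\psi_j^{S_2})$ vanishes unless $S_1\triangle S_2\subset\{i,j\}$. In that case there is exactly one $S$ with $S\triangle S_1\subset\{i\}$ and $S\triangle S_2\subset\{j\}$. Therefore
\begin{equation}\label{eq: identity}
\E\langle\varphi,X\psi\rangle=\sum_{S\subset V}\sum_{i,j}M_{ij}\,\E\big(\varphi_{i,S}\,W(x_i,y_j)\,\psi_{j,S}\big).
\end{equation}
By orthogonality,
\begin{equation}\label{eq: parseval}
\sum_S\sum_{i\in S}\E\varphi_{i,S}^2=\sum_S\sum_{i\notin S}\E\varphi_{i,S}^2=\|\varphi\|_{L_2}^2,
\end{equation}
and the same holds for $\psi$.

Split \eqref{eq: identity} into four parts, according to whether $i\in S$ and whether $j\in S$. The function $\varphi_{i,S}$ depends only on $x_i$ and the labels in $S$, and similarly for $\psi_{j,S}$. Hence, for a fixed $S$, we may replace all $x_i$ with $i\notin S$ by a single new independent label $x$, and all $y_j$ with $j\notin S$ by a single new independent label $y$. This changes no term of \eqref{eq: identity} or \eqref{eq: parseval}. In three of the four parts, the factor $W(x_i,y_j)$ becomes $W(x_i,y)$, $W(x,y_j)$ or $W(x,y)$. It now depends on at most one of the indices and can be absorbed into one of the vectors. Since $\|M\|\leq1$, the Cauchy--Schwarz inequality and \eqref{eq: parseval} bound each of these parts by $\|\varphi\|_{L_2}\|\psi\|_{L_2}$.

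In the part with $i,j\in S$, only sets with $|S|\leq q+1$ contribute, and each of them defines a submatrix of $X$ of norm at most $Z$. Since $\sum_S\sum_{j\in S}\psi_{j,S}^2\leq2(\Delta\psi)^2$ pointwise, this part is at most $\sqrt2\|\varphi\|_{L_2}\|Z\Delta\psi\|_{L_2}$. This proves \eqref{eq: one step}. By symmetry, it holds for $X^t$ as well.

Next, put $a:=1+\|Z\|_{L_{4q}}$ and $b:=1+\|X\|_{L_{4q}}$. We will show that
\begin{equation}\label{eq: b vs a}
b\leq Ca.
\end{equation}
We may assume that $L:=\sqrt{b/a}\geq5$. Start with a coordinate vector $\psi^{(0)}=e_j$, and obtain $\psi^{(1)},\dots,\psi^{(q)}$ by applying $X$ and $X^t$ alternately. Then $\psi^{(s)}$ has degree at most $s+1$, and $\|\psi^{(s)}\|_{L_4}\leq b^s$. Insert the bound $Z\leq La+Z^q/(La)^{q-1}$ into \eqref{eq: one step}. By H\"older's inequality and Lemma~\ref{l: square}, for $s<q$ we get
$$\|\psi^{(s+1)}\|_{L_2}\leq5La\,\|\psi^{(s)}\|_{L_2}+\sqrt2\cdot4^qL^{1-q}b^{s+1}.$$
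As $5La=5b/L\leq b$ and $q\geq2$, it follows that
$$\|\psi^{(q)}\|_{L_2}\leq(5b/L)^q+\sqrt2\,q\,4^qL^{1-q}b^q\leq(Cb/\sqrt L)^q.$$
The sum of $\|\psi^{(q)}\|_2^2$ over the at most $e^q$ choices of $j$ equals ${\rm tr}(X^tX)^q$. Hence $\|X\|_{L_{2q}}\leq Cb/\sqrt L$, and Lemma~\ref{l: doubling} gives $b\leq C+Cb/\sqrt L$. Thus either $b$ or $L$ is bounded by a universal constant, which proves \eqref{eq: b vs a}.

To estimate $Z$, join a row $i$ and a column $j$ by an edge if $|M_{ij}|>1/q$. This graph has degrees at most $q^2$. Let $k:=\lceil\ln q\rceil$, and let $M^{(j)}$ be the submatrix of $M$ on the ball of radius $k$ around the column $j$. The ball has at most $N$ vertices. Take $|I|,|J|\leq q$, and let $Y$ be obtained from $X_{I,J}$ by keeping only the entries that correspond to edges. The removed part has Hilbert--Schmidt norm at most one. A closed walk of length $2k$ from $j$ stays in the ball around $j$, so
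$$\|Y\|^{2k}\leq\sum_{j\in J}\langle(Y^tY)^ke_j,e_j\rangle\leq q\max_j\big(1+\|W[M^{(j)}]\|\big)^{2k}.$$
Consequently $Z\leq3+2\max_j\|W[M^{(j)}]\|$, and $a\leq C(1+\max_j\|W[M^{(j)}]\|_{L_{4q}})$ since there are at most $e^q$ columns. Now use \eqref{eq: b vs a} and Lemma~\ref{l: doubling}.
\end{proof}

In the next lemma, $w_i$ can be thought of as the length of a code word for the index $i$. The point is that a row or column is charged only in proportion to its squared length within the submatrix. The use of Lemma~\ref{l: MSS} to select few reweighted rows is in the spirit of Friedland and Youssef \cite{FY}.

\begin{lemma}\label{l: cheap}
Let $q\in\N$ and $\|M\|\leq1$. Let $w_i\in[1,q]$, $i\in V$, satisfy $\sum_{i\in V}e^{-w_i}\leq q$. For a matrix $A$ indexed by rows and columns of $M$, put $\cost(A):=\sum_{i,j}A_{ij}^2(w_i+w_j)$. Then
$$\Big\|\max_{I,J:\ \cost(M_{I,J})\leq q}\|W[M_{I,J}]\|\,\Big\|_{L_q}\leq C\Gamma_q.$$
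\end{lemma}
\begin{proof}
For a vector $\alpha=(\alpha_i)_{i\in V}$ of nonnegative integers, put $M^\alpha:=(\sqrt{\alpha_i\alpha_j}M_{ij})$. Let $\mathcal F$ be the set of all $\alpha$ with
$$\|M^\alpha\|\leq25\quad\mbox{and}\quad\sum_{i:\,\alpha_i>0}(w_i+\ln\alpha_i)\leq144q.$$
Then
$$|\mathcal F|\leq e^{288q}\prod_{i\in V}\Big(1+e^{-2w_i}\sum_{s\geq1}s^{-2}\Big)\leq e^{290q}.$$
For $\alpha\in\mathcal F$, the matrix $M^\alpha$ has at most $144q$ non-zero rows and columns. Splitting it into $q\times q$ blocks gives $\|W[M^\alpha]\|_{L_q}\leq C\Gamma_q$. Hence the $L_q$-norm of $\max_{\alpha\in\mathcal F}\|W[M^\alpha]\|$ is also at most $C\Gamma_q$. It now suffices to fix the labels and a submatrix $A=M_{I,J}$ of cost at most $q$, and to find $\alpha\in\mathcal F$ with $\|W[M^\alpha]\|\geq\|W[A]\|$.

We choose the row weights first. Let $a_i$ be the $i$-th row of $A$, and put $\rho_i:=\|a_i\|_2^2\leq1$ and $c_i:=\sum_jA_{ij}^2(w_i+w_j)\leq2q\rho_i$. Let $m_i:=\lfloor1/\max(\rho_i,e^{-2w_i})\rfloor\geq1$. Then
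$$m_i\rho_i\leq1,\qquad m_i\leq e^{2w_i},\qquad\sum_{i\in I}\frac{w_i}{m_i}\leq2\sum_{i\in I}w_i(\rho_i+e^{-2w_i})\leq4q.$$
Let $r$ be a common multiple of the $m_i$. For each $i\in I$, take $r/m_i$ copies of the vector
$$z_i:=\frac1{\sqrt r}\Big(\sqrt{m_i}\,a_i,\ \sqrt{m_ic_i/q},\ \sqrt{w_i/q}\Big)\in\R^J\oplus\R\oplus\R.$$
We have $\|z_i\|_2^2\leq4/r$. The sum of $z_iz_i^t$ over all copies is positive semidefinite, and its three diagonal blocks have norms at most $1$, $1$ and $4$. So its norm is at most $6$. By Lemma~\ref{l: MSS}, the copies can be partitioned into $r$ classes, each with a sum of norm at most $24/r$.

Consider a class containing $\nu_i$ copies of $z_i$, and put $\alpha_i:=\nu_im_i$ and $A':=(\sqrt{\alpha_i}A_{ij})$. The three diagonal blocks give
$$\|A'\|^2\leq24,\qquad\cost(A')\leq24q,\qquad\sum_{i\in I}\nu_iw_i\leq24q.$$
If $\nu_i\geq1$, then $w_i+\ln\alpha_i\leq3w_i+\ln\nu_i\leq3\nu_iw_i$, so these quantities sum to at most $72q$. The average of each $\alpha_i$ over the $r$ classes equals one. Thus the average of $W[A']^tW[A']$ is $W[A]^tW[A]$, and some class has $\|W[A']\|\geq\|W[A]\|$.

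Fix such a class. The matrix $A'/5$ has norm at most one and cost at most $q$, so the same construction applies to its columns and produces $\alpha_j$, $j\in J$. Setting $\alpha$ equal to zero outside $I\cup J$, we obtain the required element of $\mathcal F$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p: reduction}]
The Hilbert--Schmidt bound $\|W[M]\|\leq e^{q/2}$ allows us to assume that $q$ is large. By Lemma~\ref{l: local}, we may also assume that $M$ has at most $e^k$ rows and at most $e^k$ columns, where $k\in\N$ and $2k^2\leq q$. Put $X:=W[M]$, and let $\kappa$ be the largest norm of a submatrix of $X$ with at most $k$ rows or at most $k$ columns. If all weights equal $k$, the corresponding submatrices of $M$ have cost at most $2k^2$. So Lemma~\ref{l: cheap} gives
\begin{equation}\label{eq: kappa}
\|\kappa\|_{L_q}\leq C\Gamma_q.
\end{equation}

Choose a set $F$ of rows and a set $G$ of columns by tossing fair coins, independently of each other and of the labels. Let $P,Q$ be the associated coordinate projections, and put $D:=2P-\Id$, $D':=2Q-\Id$ and $s:=\|PXQ\|$. Let $u,v$ be left and right unit singular vectors of $PXQ$ for the value $s$, chosen as functions of that matrix; if $s=0$, take $u=v=0$. Thus $Pu=u$, $Qv=v$, $PXv=su$ and $QX^tu=sv$. Define
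$$f:=(\Id-P)Xv,\qquad g:=(\Id-Q)X^tu.$$
Using $\Id-P=P-D$ and then $\Id-Q=Q-D'$, we find
$$\langle f,Xg\rangle=s^3-v^t(X^tDX)(\Id-Q)X^tu-v^tX^tP(XD'X^t)u.$$
Let $I:=\{i:f_i^2>1/q\}$ and $J:=\{j:g_j^2>1/q\}$, and let $f',g'$ be the restrictions of $f,g$ to the complements of these sets. Since $\|f\|_2,\|g\|_2\leq\|X\|$,
$$s^3\leq\|X\|^2\big(\|X_{I,J}\|+\|f'\|_2+\|g'\|_2\big)+\|X\|\big(\|X^tDX\|+\|XD'X^t\|\big).$$
Average over $F$ and $G$. The mean of $PXQ$ is $X/4$, so the mean of $s^3$ is at least $\|X\|^3/64$. By Lemma~\ref{l: signs}, for every realization of the labels,
\begin{equation}\label{eq: halving}
\frac1{64}\|X\|\leq8\kappa+\E_{F,G}\big(\|X_{I,J}\|+\|f'\|_2+\|g'\|_2\big).
\end{equation}

Now condition on $F$, $G$ and the labels in $F\cup G$. This fixes $u$ and $v$. For $i\notin F$ we have $f_i=h_i(x_i)$, where
$$h_i(x):=\sum_{j\in G}M_{ij}W(x,y_j)v_j.$$
As $\|M\|\leq1$, we have $\sum_ih_i(x)^2\leq1$ for every $x\in\Omega$. The labels are identically distributed, so $\sum_i\E f_i^2\leq1$. Similarly, $\sum_j\E g_j^2\leq1$. Moreover, all coordinates of $f$ and $g$ are conditionally independent. Since $e^t\leq1+2t$ on $[0,1]$, we get $\E\exp(q\|f'\|_2^2)\leq e^{2q}$, and the same for $g'$. Hence
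\begin{equation}\label{eq: flat}
\|f'\|_{L_q}+\|g'\|_{L_q}\leq C.
\end{equation}

Keep the conditioning. For $i\in V\setminus(F\cup G)$, put
$$p_i:=\Prob\{i\in I\cup J\},\qquad w_i:=\min\big(q,1+\ln(1/p_i)\big).$$
By Markov's inequality, $\E|I|,\E|J|\leq q$. Therefore $\sum_ie^{-w_i}\leq2q/e+2e^{k-q}\leq q$. Given $J$, the numbers $\rho_i:=\sum_{j\in J}M_{ij}^2$ lie in $[0,1]$ and sum to at most $|J|$. By convexity, $p_i(e^{\rho_iw_i}-1)\leq\rho_ip_ie^{w_i}\leq e\rho_i$. It follows that
$$\E\exp\Big(\sum_{i\in I}\sum_{j\in J}M_{ij}^2w_i\Big)\leq\E\exp(e|J|)\leq\exp(e^eq)\leq e^{16q}.$$
The same holds with $w_j$ in place of $w_i$. By the Cauchy--Schwarz and Markov inequalities, for every integer $L\geq64$,
$$\Prob\{\cost(M_{I,J})>Lq\}\leq e^{16q-Lq/2}\leq e^{-Lq/4}.$$
On the event that the cost is at most $Lq$, we use Lemma~\ref{l: cheap}, with $Lq$ in place of $q$, for the submatrix of $M$ outside $F$ and $G$. Removing the conditioning, and using the Cauchy--Schwarz inequality on the complementary event, we obtain
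$$\|X_{I,J}\|_{L_q}\leq C\Gamma_{Lq}+e^{-L/8}\|X\|_{L_{2q}}.$$
Together with \eqref{eq: kappa}--\eqref{eq: flat} and Lemma~\ref{l: doubling}, this gives
$$\|X\|_{L_q}\leq C\Gamma_{Lq}+Ce^{-L/8}\|X\|_{L_q},$$
where $C$ does not depend on $L$. Choose a universal $L$ for which $Ce^{-L/8}\leq1/2$. By Lemma~\ref{l: doubling}, $\Gamma_{Lq}$ is at most a constant multiple of $\Gamma_q$, and we are done.
\end{proof}

We now return to permutations. Given a mask $B$ with $\|B\|_{\max}\leq1$, take $\Omega=[n]$ with the uniform measure and $W(x,y):=B_{xy}$. A jointly exchangeable $M$ has the same law as $\sigma(M)$, and $\|B\circ\sigma(M)\|=\|\sigma^{-1}(B)\circ M\|$. Therefore
\begin{equation}\label{eq: K}
K(B)=\max_M\E\|\sigma(B)\circ M\|,
\end{equation}
where the maximum is over non-random $M$ with zero diagonal and $\|M\|\leq1$.

\begin{lemma}\label{l: coupling}
For a non-random $n\times n$ matrix $M$ and $q\geq1$, we have $\|\sigma(B)\circ M\|_{L_q}\leq C\|W[M]\|_{L_q}$.
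\end{lemma}
\begin{proof}
Let $z_1,\dots,z_n$ be independent and uniform in $[n]$, and let $R$ be the set of indices $i$ for which the value $z_i$ occurs only once. Given $z$, choose $\sigma$ uniformly among the permutations that agree with $z$ on $R$. Permuting the values of $z$ and $\sigma$ simultaneously preserves their joint law and leaves $R$ unchanged. Hence $\sigma$ is uniform and independent of $R$. For $i\neq j$,
$$\theta:=\Prob\{i,j\in R\}=(1-1/n)(1-2/n)^{n-2}\geq e^{-2}/2.$$
Let $F$ be an independent uniform subset of $[n]$, and keep only the entries of $\sigma(B)\circ M$ in $(R\cap F)\times(R\setminus F)$. Given $\sigma$, the resulting matrix has mean $\frac\theta4\,\sigma(B)\circ M$. Its norm is at most that of $(B_{z_iz_j}M_{ij})_{i\in F,\,j\notin F}$, which, given $F$, has the law of a submatrix of $W[M]$. Apply Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th: main}]
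By homogeneity, assume that $\|B\|_{\max}=1$, and put $\ell:=\lceil\ln n\rceil$. Proposition~\ref{p: reduction} and Lemma~\ref{l: coupling} give
\begin{equation}\label{eq: moment}
\|\sigma(B)\circ M\|_{L_\ell}\leq C\Gamma_\ell\|M\|
\end{equation}
for every non-random $M$. In particular, $1+K(B)\leq C\Gamma_\ell$. Placing an $\ell\times\ell$ matrix $A$ in the top right corner of $M$, we also get, whenever $\Prob(\Event)\geq n^{-2}$,
$$\|\E(T\,|\,\Event)\circ A\|\leq n^{2/\ell}\|T\circ A\|_{L_\ell}\leq C\Gamma_\ell\|A\|.$$
Thus $\gamma(B)\leq C\Gamma_\ell$. We will prove that
\begin{equation}\label{eq: converse}
\Gamma_\ell\leq C\min\big(\gamma(B),1+K(B)\big).
\end{equation}
This yields the first assertion of the theorem. The second then follows from \eqref{eq: moment} by conditioning on $M$ and using Markov's inequality.

Prescribing $\sigma(1)$ and $\sigma(n)$ shows that $\gamma(B)\geq1$. Since $\Gamma_\ell\leq1+\sqrt\ell$, we may assume that $n$ is large. Let $q:=\lfloor\varepsilon\ln n\rfloor$, where $\varepsilon\in(0,1)$ is a universal constant chosen below, and put $\lambda:=\Gamma_q-1$. By Lemma~\ref{l: doubling}, $\Gamma_\ell$ is at most a constant multiple of $1+\lambda$. So we may also assume that $\lambda\geq1$.

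Take a $q\times q$ matrix $A$ with $\|A\|\leq1$ and $\|W[A]\|_{L_q}=\lambda$. Then $\|W[A]\|_{L_{2q}}\leq C\lambda$, and the Paley--Zygmund inequality gives $\Prob\{\|W[A]\|\geq\lambda/2\}\geq C^{-q}$. The unit sphere of $\R^q$ has a $1/4$-net of size at most $9^q$, and the bilinear form of any matrix attains at least half of its norm on a pair of points of the net. Hence there are fixed unit vectors $u,v$ with
\begin{equation}\label{eq: witness}
\Prob\{\langle u,W[A]v\rangle\geq\lambda/4\}\geq(81C)^{-q}\geq n^{-1/8}.
\end{equation}
Here $C$ does not depend on $\varepsilon$, and we choose $\varepsilon$ so that the last inequality holds.

Let $T'$ be the $q\times q$ top right corner of $T$. The $2q$ labels in \eqref{eq: witness} are distinct with probability at least $1-2q^2/n$, and conditionally on this, $W[A]$ has the law of $T'\circ A$. Thus, for large $n$,
\begin{equation}\label{eq: witness2}
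\Prob\{\langle u,(T'\circ A)v\rangle\geq\lambda/4\}\geq n^{-1/4}.
\end{equation}
Taking this event as $\Event$, we get $\gamma(B)\geq\lambda/4$.

Finally, let $M$ have the direct sum of $r:=\lfloor n^{1/4}\rfloor$ copies of $A$ in its top right corner, and zeros elsewhere. With independent labels, the $r$ blocks are independent. By \eqref{eq: witness}, one of them has norm at least $\lambda/4$ with probability at least $1-\exp(-rn^{-1/8})$. The labels involved are distinct with probability at least $1-2(rq)^2/n$. So $\|\sigma(B)\circ M\|\geq\lambda/4$ with probability at least $1/2$ for large $n$, and $K(B)\geq\lambda/8$ by \eqref{eq: K}. This proves \eqref{eq: converse}.
\end{proof}

\section{Extremal and random masks}

We keep the notation $\ell=\lceil\ln n\rceil$. Note that a Hadamard matrix $H$ of order $m$ satisfies $\|H\|_{\rm m}\geq\|H\circ H\|/\|H\|=\sqrt m$.

\begin{proof}[Proof of Corollary~\ref{cor: masks}]
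1. Let $A$ be $\ell\times\ell$ with $\|A\|\leq1$, and let $v$ be a unit vector. Given the column labels, the squared coordinates of $W[A]v$ are independent and lie in $[0,1]$. Their means sum to at most one, as in the proof of Proposition~\ref{p: reduction}. Hence $\E\exp(\|W[A]v\|_2^2\ln\ell)\leq e^\ell$. Summing over a $1/2$-net of size at most $5^\ell$, we get
$$\E\exp\big(\tfrac14\|W[A]\|^2\ln\ell\big)\leq(5e)^\ell.$$
Therefore $\Gamma_\ell\leq C\sqrt{\ell/\ln\ell}$, and \eqref{eq: moment} gives the upper bound.

For the lower bound, let $m$ be the largest power of two not exceeding $\ln n/\ln(2\ell^3)$, and let $H$ be a Hadamard matrix of order $m$. Choose disjoint subsets $I_1,\dots,I_m,J_1,\dots,J_m$ of $[n]$, each of size $\lfloor n/\ell^3\rfloor$. Let $B$ equal $(1+H_{ab})/2$ on $I_a\times J_b$, and zero elsewhere. The event that $\sigma(a)\in I_a$ and $\sigma(n-m+a)\in J_a$ for all $a\leq m$ has probability at least $(2\ell^3)^{-2m}\geq n^{-2}$. On this event, the $m\times m$ top right corner of $T$ is $({\bf 1}{\bf 1}^t+H)/2$. So $\gamma(B)\geq(\sqrt m-1)/2$, and Theorem~\ref{th: main} applies.

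\smallskip
2. Choose the off-diagonal entries of $B$ as independent uniform signs. Let $q$ and $T'$ be as in the proof of Theorem~\ref{th: main}, and let $\Xi$ be a $q\times q$ matrix of independent uniform signs. For a half-space $\mathcal H\subset\R^{q\times q}$, the function $B\mapsto\Prob_\sigma\{T'\in\mathcal H\}$ has mean $\Prob\{\Xi\in\mathcal H\}$. It changes by at most $q^2/(n(n-1))$ when one entry of $B$ is changed. By the bounded differences inequality,
\begin{equation}\label{eq: halfspaces}
\big|\Prob_\sigma\{T'\in\mathcal H\}-\Prob\{\Xi\in\mathcal H\}\big|\leq n^{-1/2}
\end{equation}
fails with probability at most $2\exp(-2(n-1)/q^4)$. Half-spaces cut out at most $2^{Cq^4}$ different subsets of $\{-1,1\}^{q\times q}$. Hence, with probability tending to one, \eqref{eq: halfspaces} holds for all of them. Fix such a $B$.

Let $m$ be the largest power of two with $2^{m^2}\leq\sqrt n/2$. The sign matrices having a given Hadamard matrix of order $m$ in their corner are cut out by a half-space. By \eqref{eq: halfspaces}, $T'$ is one of them with probability at least $n^{-1/2}$. Thus $\gamma(B)\geq\sqrt m\geq c(\ln n)^{1/4}$, and Theorem~\ref{th: main} gives the lower bound.

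For the upper bound, let $\|A\|\leq1$, and let $u,v$ be unit vectors. The entries with $|A_{ij}|>q^{-1/4}$ contribute to $\langle u,(\Xi\circ A)v\rangle$ at most
$$q^{1/4}\sum_{i,j}A_{ij}^2\,\frac{u_i^2+v_j^2}2\leq q^{1/4}.$$
The other entries form a Rademacher sum of variance at most $q^{-1/2}$. By Hoeffding's inequality and \eqref{eq: halfspaces},
$$\Prob_\sigma\big\{\langle u,(T'\circ A)v\rangle>q^{1/4}+q^{-1/4}\sqrt{\ln n}\big\}\leq2n^{-1/2}.$$
Comparing this with \eqref{eq: witness2}, which holds whenever $\lambda\geq1$, we conclude that $\lambda\leq C(\ln n)^{1/4}$. It remains to recall that $K(B)\leq C\Gamma_\ell\leq C(1+\lambda)$.
\end{proof}

Let us justify the remark made after Theorem~\ref{th: main}. For the extremal mask constructed above, $\Prob\{T\neq0\}\leq\ell m/\ell^3\leq1/\ell$. So a typical corner vanishes, although $K(B)$ has the largest possible order.

On the other hand, suppose that $\|B\|_{\max}\leq1$ and that $B$ has at most $\sqrt n$ non-zero rows. The number $\nu$ of non-zero rows of $T$ satisfies $\|T\|_{\rm m}\leq\nu$ and $\Prob\{\nu\geq k\}\leq(\ell/\sqrt n)^k$. Hence
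$$\gamma(B)\leq\sum_{k=1}^\ell\min\big(1,n^2(\ell/\sqrt n)^k\big)\leq C.$$
Such a mask can contain a Hadamard matrix of order comparable to $\sqrt n$. Then $K(B)$ is bounded, while $\|B\|_{\rm m}\geq cn^{1/4}$. With Sylvester's Hadamard matrix, some realization of $T$ also has multiplier norm at least $c\sqrt{\ln n}$.

\section{The reverse inequality and the second singular value}

\begin{lemma}\label{l: reverse}
Let $B$ and $p$ be as in Theorem~\ref{th: reverse}, and let $M$ be non-random with zero diagonal. Then $\Prob\{\|B\circ\sigma(M)\|\geq p\|M\|/2\}\geq p/8$.
\end{lemma}
\begin{proof}
Assume that $\|M\|=1$. It suffices to consider $\xi(\sigma):=\|\sigma(B)\circ M\|$. Since $\E(\sigma(B)\circ M)=pM$, we have $\E\xi\geq p$. Let $\sigma^{ij}$ be obtained from $\sigma$ by exchanging its values at $i$ and $j$. The random transposition walk has spectral gap $2/n$ \cite{DS}. Equivalently, every function $\eta$ of $\sigma$ satisfies
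$${\rm Var}\,\eta\leq\frac1{2n}\sum_{i,j=1}^n\E\big(\eta(\sigma)-\eta(\sigma^{ij})\big)_+^2.$$
Choose unit vectors $u,v$ with $\langle u,(\sigma(B)\circ M)v\rangle=\xi(\sigma)$. The matrix $\sigma(B)-\sigma^{ij}(B)$ has entries in $[-1,1]$ and is supported on the rows and columns $i,j$. Hence
$$\xi(\sigma)-\xi(\sigma^{ij})\leq|u_i|+|u_j|+|v_i|+|v_j|,$$
and the squares of the right-hand sides sum to at most $16n$. Put $\eta:=(\xi-p/2)_+$ and $\delta:=\Prob\{\eta>0\}$. The function $\eta$ can decrease only from points where it is positive, so ${\rm Var}\,\eta\leq8\delta$. Therefore
$$(\E\eta)^2\leq\delta\,\E\eta^2\leq8\delta^2+\delta(\E\eta)^2.$$
If $\delta\leq1/2$, this gives $4\delta\geq\E\eta\geq p/2$. Otherwise there is nothing to prove.
\end{proof}

Both occurrences of $p$ have the right order. For the threshold, take all off-diagonal entries of $B$ equal to $p$. For the probability, take a mask of zeros and ones and a matrix $M$ with one non-zero entry.

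\begin{proof}[Proof of Theorem~\ref{th: reverse}]
We condition on $M$, as in \cite{TY}. By Lemma~\ref{l: reverse}, the events $\Event$ and $\{\|B\circ\sigma(M)\|\geq p\|M\|/2\}$ occur together with conditional probability at least $p/16$. Integrate over $\{\|M\|\geq\tau\}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor: s2}]
The matrix $M:=A-\frac dn({\bf 1}{\bf 1}^t-\Id)$ is jointly exchangeable, has zero diagonal, and satisfies $B\circ M=B\circ A-\frac dnB$. Since the row and column sums of $A$ are constant,
$$s_2(A)=\Big\|A-\frac dn{\bf 1}{\bf 1}^t\Big\|=\Big\|M-\frac dn\Id\Big\|.$$
Thus $s_2(A)$ and $\|M\|$ differ by at most $d/n$. Both are at least $d/n$, as one sees from the diagonal entries and from $M{\bf 1}=\frac dn{\bf 1}$, respectively. So they are within a factor of two of each other. Jensen's inequality and Theorem~\ref{th: main} give $p\,\E\|M\|\leq\E\|B\circ M\|\leq C\gamma(B)\,\E\|M\|$, which completes the proof.
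\end{proof}

\end{document}
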